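# SGD with Large Step Sizes Can Learn Dense Features from Four Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andriushchenko et al. (2023) observed that features become sparse while a large step size holds the training loss of SGD at a positive level. They explained this through a stochastic differential equation (SDE) with label noise. We show that this phase admits no worst-case sparsity guarantee, even for diagonal linear networks. For every dimension $d\ge4$ and every positive probability vector $\pi^*\in\mathbb R^d$, we construct a noiseless regression problem with four samples and a one-sparse ground truth. On it, single-sample SGD with a suitable constant step size spends all but an arbitrarily small fraction of its time close to one of two fixed multiples of $\pi^*$. This holds almost surely from every balanced initialization in the unit ball with no zero coordinate, and with high probability from the usual small unbalanced initialization. On the same data, the SDE erases every irrelevant feature at every positive noise level. The data are adversarial, and the result concerns long-run time averages without step size decay.

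## 1 Introduction

When SGD is run with a large step size, the training loss often stops decreasing while the parameters keep moving. Andriushchenko et al. (2023) call this *loss stabilization*. They prove that it occurs in a one-dimensional model, and they find experimentally that longer stabilization gives sparser features.

Their explanation has two steps. They conjecture that SGD in this phase behaves like gradient descent with constant label noise, which they model by an SDE. They then use the fact that, on diagonal linear networks, this SDE solves a weighted Lasso (Pillaud-Vivien et al., 2022).

We ask how much of this can become a theorem about SGD itself. One might hope that SGD recovers the support whenever the SDE does. Failing that, a weighted Lasso with $n$ samples always has a solution with at most $n$ nonzero coordinates. So one might at least hope to bound the number of surviving features by some function of $n$. We show that both statements are false for $n=4$.

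### 1.1 Our Contributions

**No sparsity bound in terms of the sample size.** Four samples suffice to keep any number of features active, in any prescribed positive proportions (Theorem 2.1). In particular, $d-1$ irrelevant features can each carry as much weight as the true one. The dense regime is reached even from balanced initializations arbitrarily close to the ground truth. It persists under small perturbations of the irrelevant columns.

**A separation between SGD and its SDE model.** Our data satisfy the recovery condition of Pillaud-Vivien et al. (2022). The SDE therefore keeps at most one feature (Proposition 2.2), while SGD keeps all $d$.

**A mechanism absent from the SDE.** In the SDE, the growth rate of a feature depends on the residuals only through their $n$ time averages. In SGD it depends on all their moments. We prove that these moments can supply arbitrarily many independent restoring forces.

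### 1.2 Related Work

Label noise is known to promote sparsity in diagonal networks (HaoChen et al., 2021; Li et al., 2022; Pillaud-Vivien et al., 2022). Proposition 2.2 is a mild extension of the last of these results and follows its argument. For mean-field ReLU networks with weight decay and vanishing added noise, Liang et al. (2026) bound the number of learned directions in terms of the training set alone.

The closest results on large step sizes are those of Even et al. (2023) and Sanyal et al. (2026). They characterize the interpolator selected by a *convergent* run through a trajectory-dependent potential, and they show that large steps can hurt sparse recovery by gradient descent. Sanyal et al. study a $2\times3$ example in which gradient descent moves from a one-sparse solution towards a two-sparse one. Our result concerns non-convergent SGD, and the ratio of surviving features to samples is unbounded.

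Diagonal networks are related to Lotka–Volterra systems (Berthier, 2023), with features as species and residuals as resources. Armstrong and McGehee (1976) showed that nonlinear growth rates allow any number of species to coexist on four resources. Hening and Nguyen (2020) study exclusion and coexistence in random environments. The idea of coexistence through fluctuations comes from this literature. Here, however, the growth law is dictated by SGD and cannot be designed.

Our proof also uses Volterra's entropy function, perturbed test functions (Kushner, 1984), and a sign-pattern argument of Stewart (1989).

## 2 Dense Feature Learning During Loss Stabilization

### 2.1 Background: SGD and Its SDE Model

Let $d=m+1$. The data matrix $X\in\mathbb R^{n\times d}$ has rows $x_1,\dots,x_n$ and columns $X_0,\dots,X_m$. A diagonal linear network has predictor $\beta=u\odot v$, residuals $r=X\beta-y$ and loss $\mathcal L=\|r\|^2/(2n)$. At each step, SGD draws an independent uniform index $i$ and updates
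$$
(u,v)\leftarrow(u-\eta r_i\,x_i\odot v,\;\; v-\eta r_i\,x_i\odot u).\tag{1}
$$
If $u=v$ initially, then $u=v$ forever. This *balanced* case is the quadratic parameterization $\beta=u^2$.

The SDE model of Andriushchenko et al., at noise level $\delta>0$, is
$$
\mathrm d(u,v)=-\nabla\mathcal L\,\mathrm dt+\sqrt{\eta\delta}\,\phi_{u,v}(X)^\top\mathrm d\mathcal B_t,\tag{2}
$$
where $\phi_{u,v}(X)$ is the Jacobian of $X\beta$ and $\mathcal B$ is a standard Brownian motion in $\mathbb R^n$.

### 2.2 SGD Is Dense Where the SDE Is Sparse

Throughout, we fix
$$
n=4,\qquad X_0=y=(1,1,0,0)^\top,\qquad \eta=\tfrac{13}{12},\qquad A_-=\tfrac9{13},\qquad A_+=\tfrac{16}{13}.
$$
The labels are thus generated without noise by $\beta^*=(1,0,\dots,0)$. The step size lies in the window $(1,1.25)$ of the one-dimensional stabilization result of Andriushchenko et al.

**Theorem 2.1.** *Let $d\ge4$, let $\pi^*\in\mathbb R^d$ be a probability vector with positive entries, and let $\varepsilon\in(0,1)$. There is a nonempty open set of choices of $(X_1,\dots,X_m)$ for which the following hold.*

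*(i) For every $j\ge1$, we have $\|X_j-y\|\le\varepsilon$ and*
$$
0<\langle X_j,y\rangle<\min\{\|X_j\|^2,\|y\|^2\}.\tag{3}
$$

*(ii) From every initialization $u=v$ with $\|u\|_2\le1$ and no zero coordinate, the iterates of (1) are bounded and, almost surely,*
$$
\limsup_{N\to\infty}\frac1N\sum_{t<N}\min_{\pm}\|\beta_t-A_\pm\pi^*\|_1\le\varepsilon.\tag{4}
$$

*(iii) Suppose $\bar u_j+\bar v_j\neq0$ for all $j$, for instance $\bar u=\mathbf 1$ and $\bar v=0$. For every sufficiently small $\alpha>0$, SGD started at $\alpha(\bar u,\bar v)$ satisfies (4) with probability at least $1-\varepsilon$.*

For small $\varepsilon$, the loss is therefore usually close to $(A_\pm-1)^2/4$, that is, to $9/676$ or $16/676$. Its value at the origin is $1/4$, so the loss falls by a factor of more than ten and then stabilizes. With $\pi^*$ uniform and $\varepsilon\ll1/d$, all coordinates of $\beta_t$ are nearly equal most of the time.

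The inequality $\langle X_j,y\rangle<\|X_j\|^2$ is the domination condition of Pillaud-Vivien et al. (2022) for the support $\{0\}$. It leads to the opposite prediction.

**Proposition 2.2.** *Under (3), $\beta^*$ is the unique interpolator of minimal $\ell_1$-norm. Moreover, for every $\delta>0$ and every initialization whose coordinate $0$ satisfies $u_0+v_0\ne0$, the solution of (2) does not explode. Almost surely, its coordinates $\beta_1,\dots,\beta_m$ tend to zero exponentially fast.*

### 2.3 The Construction

Put $\mu^*=1-\pi^*_0$ and $q^*_j=\pi^*_j/\mu^*$ for $j\ge1$. Choose distinct nonzero numbers $z_1,\dots,z_m$ with
$$
\textstyle\sum_jq_j^*z_j=0,\qquad\sum_jq^*_jz_j^2=1,
$$
and set $L=7/\min_j|z_j|$ and $w=25\mu^*/2$.

There are two small parameters. We first choose $\sigma$ and put $\nu=\sigma^m$. We then choose $\kappa$, small in terms of $\sigma$. For $j\ge1$, the column $X_j$ is any vector at sup-distance less than $\kappa^m$ from
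$$
\begin{pmatrix}1+\sigma\sqrt\kappa-w\kappa+W(\kappa z_j)\\ 1-\sigma\sqrt\kappa-w\kappa+W(\kappa z_j)\\ L\sqrt\kappa\,z_j\\ \sqrt\kappa\,(1+\nu z_j)\end{pmatrix},
\qquad W(s)=-w\nu s+\sum_{k=2}^{m-1}w_ks^k.\tag{5}
$$
The coefficients $w_k$ are fixed in (16) and do not depend on $\kappa$. We call samples 1 and 2 *bouncing samples*, and samples 3 and 4 *probes*.

Part (i) of the theorem is now a direct computation. For $\nu\max_j|z_j|\le1/2$ and small $\kappa$,
$$
\langle X_j,y\rangle=2-2w\kappa(1+\nu z_j)+O(\kappa^2)\in(0,2),
$$
$$
\|X_j\|^2-\langle X_j,y\rangle=\|X_j-y\|^2+\langle X_j-y,y\rangle\ge(49-3w)\kappa+O(\kappa^2)>0.
$$

## 3 The Effective Dynamics Behind Dense Features

**Coordinates.** Write $\beta=a-\tilde a$, where $a_j=(u_j+v_j)^2/4$ and $\tilde a_j=(u_j-v_j)^2/4$. The update (1) becomes
$$
a_j\leftarrow a_j(1-\eta r_iX_{ij})^2,\qquad\tilde a_j\leftarrow\tilde a_j(1+\eta r_iX_{ij})^2.
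$$
Define
$$
A=\sum_{j\ge0}a_j,\qquad B=\sum_{j\ge1}a_j,\qquad Q=\sum_{j\ge0}\tilde a_j,\qquad\pi=\frac aA,\qquad\mu=\frac BA.
$$
Let $p_j=a_j/B$ for $j\ge1$, and let $f=\sum_jp_jz_j$. Since the $z_j$ are distinct, there is a unique $c\in\mathbb R^m$ with
$$
\log(a_j/a_0)=\sum_{k=0}^{m-1}c_kz_j^k\qquad(1\le j\le m).
$$
Finally, let $q$ be the probability vector obtained from $p$ by changing $c_1$ until $f=0$. It depends only on $c_2,\dots,c_{m-1}$.

**Standing assumption.** In this section and in Appendices A–C, the process starts with $A\le1$ and all $a_j>0$, and it satisfies
$$
Q\le\kappa^mB\quad\text{at all times.}\tag{6}
$$
We enforce (6) by resetting $\tilde a$ to zero if it would fail. In the balanced case $Q=0$, so nothing is changed. Appendix D shows that in case (iii), with high probability, no reset is needed after the initial growth phase.

**Time averages.** For a bounded sequence $Z_t$, let $\langle Z\rangle$ be the limit of $N^{-1}\sum_{t<N}Z_t$ along a subsequence. For each trajectory, we take a subsequence that attains the limsup in (4) and along which the finitely many averages used below converge.

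The symbols $O(\kappa^a)$ and $o(1)$ refer to $\kappa\to0$ and may depend on $\sigma$. They are deterministic, and uniform in the state, the initialization and the perturbation of (5).

**The mechanism, informally.** The bouncing samples make $A$ oscillate, and their small difference makes $\mu$ diffuse. Sample 4 passes these fluctuations on to $f$. Sample 3 then changes $\log a_j$ by about $2\log(1-\eta L^2\kappa Bfz_j)$. The $k$-th Taylor term moves $c_k$ in proportion to $-f^k$, and the moments of $f$ depend in turn on $q$. This feedback is restoring, and $W$ places its equilibrium at $q^*$.

The proof treats the three time scales in order.

**Proposition 3.1 (Loss stabilization).** *For small $\kappa$, we have $A+Q\le5/4$ at all times. For every $\varepsilon'\in(0,1/10]$ there are a neighbourhood $I$ of $\{A_\pm\}$ and a constant $C=C(\sigma,\varepsilon')$ such that, for small $\kappa$:*

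*(a) from any state, the time $T$ until $A\in I$ satisfies $\mathbb ET^2\le C\log^2(1/(\kappa B))$;*

*(b) from any state with $A\in I$, there is a random $N_0$ with $\mathbb P(N_0>x)\le C/x$ and*
$$
\#\{t<N:\operatorname{dist}(A_t,\{A_\pm\})>\varepsilon'\}\le\varepsilon'N+N_0\quad\text{for all }N.
$$

**Proposition 3.2 (Intermediate variables).** *Let $\xi=(\mu-\mu^*)/\sigma$ and $\zeta=f/(\nu\sigma)$. For every integer $k\ge1$ and small $\sigma$, almost surely $\langle\xi^{2k}+\zeta^{2k}\rangle\le C_k+o(1)$, with $C_k$ independent of $\sigma$.*

**Proposition 3.3 (Slow variables).** *For small $\sigma$, the coefficients $w_k$ can be chosen so that almost surely $\langle\|q-q^*\|^2\rangle\le C\sigma^2+o(1)$, with $C$ independent of $\sigma$.*

*Proof of Theorem 2.1(ii).* We have $\|p-q\|\le C|f|$ (Appendix B.2). Propositions 3.2 and 3.3 therefore give $\langle\|\pi-\pi^*\|^2\rangle\le C\sigma^2+o(1)$. Proposition 3.1 gives $\langle\operatorname{dist}(A,\{A_\pm\})\rangle=o(1)$. Since $\beta=A\pi-\tilde a$, the left side of (4) is at most $C\sigma+o(1)$. Choose $\sigma$ small, and then $\kappa$. ∎

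This argument proves (4) for every process satisfying the standing assumption.

## 4 Conclusions and Insights

**What a positive theorem must assume.** Loss stabilization, noiseless one-sparse labels and the Lasso recovery condition together imply no bound on the number of features that SGD keeps. Adjusting $\delta$ does not repair the SDE model on our data. A theorem on sparse feature learning therefore needs further hypotheses, for instance on the design or on the time horizon.

**What the example does not show.** It does not contradict the experiments of Andriushchenko et al., and it says nothing about Gaussian designs. Our columns are distinct but nearly parallel. We count coordinates of $\beta$, as they do for diagonal networks, and do not merge correlated features, as they do for ReLU networks. The dynamics is also slow, since $c_{m-1}$ moves by $O(\kappa^{d-2})$ per step. Finally, $\beta^*$ is the only nonnegative interpolator, so a balanced run that decays its step size and converges to zero loss does return to it.

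**Open questions.** We do not know whether fewer than four samples suffice. We also do not know whether an unbounded number of features acquired during stabilization can survive the final fitting phase.

# Appendix

Appendices A, B and C prove Propositions 3.1, 3.2 and 3.3. Appendix D proves Theorem 2.1(iii), and Appendix E proves Proposition 2.2.

Constants may depend on $\pi^*$ and $z$. In Appendices B and C, the constants $C$ and $c_*>0$, and those hidden in $O(\cdot)$ terms not involving $\kappa$, are independent of $\sigma$ and $\kappa$.

## A Loss Stabilization

**One-step estimates.** While $A+Q\le5/4$, equations (5) and (6) give
$$
\begin{aligned}
r_{1,2}&=A-1\pm\sigma\sqrt\kappa B+O(\kappa B),\\
r_3&=L\sqrt\kappa Bf+O(\kappa^mB),\\
r_4&=\sqrt\kappa B(1+\nu f)+O(\kappa^mB).
\end{aligned}\tag{7}
$$
A bouncing step sends $A$ to
$$
A'=A(1-\eta r_i)^2+O(\sqrt\kappa\,|r_i|B)=H(A)+O(\sqrt\kappa B),\qquad H(A)=\frac{A(25-13A)^2}{144}.\tag{8}
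$$
A probe step fixes $a_0$ and multiplies every other $a_j$ by $1+O(\kappa)$. Since its label is zero, it changes $A+Q$ by $-\eta r_i^2(2-O(\kappa))\le0$.

On $[0,5/4]$ we have $H<1.24$. By induction, $A+Q\le5/4$ forever. It follows that all factors $1-\eta r_iX_{ij}$ exceed $1/2$, and that $\log\mu$ changes by $O(\sqrt\kappa)$ per step.

**The map $H$.** On $J=[0.65,1.25]$, $H$ is decreasing, and it maps $J$ into its interior. Its only fixed point in $J$ is $1$, with $H'(1)=-7/6$. A two-cycle $\{A,A'\}\subset J$ satisfies
$$
\sqrt{A'/A}=1+\eta-\eta A,\qquad\sqrt{A/A'}=1+\eta-\eta A'.
$$
Subtracting and adding give $\sqrt{AA'}=1/\eta$ and $A+A'=1+1/\eta$. So the only two-cycle is $\{A_\pm\}$, and its multiplier is $23/72$. Since $H\circ H$ is increasing on $J$, this cycle attracts $J\setminus\{1\}$, uniformly on compact subsets.

**Proof of (a).** Let $\ell=\log(1/(\kappa B))$. A bouncing step does not decrease $\min(A,0.65)$, and a probe step decreases it by a factor of at most $1+O(\kappa)$. Together with the bound on $\log\mu$, this shows that any $C\ell$ steps multiply $\ell$ by at most $1+o(1)$.

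We claim that $A$ reaches $I$ within $C\ell$ steps with a probability bounded below independently of $\kappa$. There are three stages.

*Reaching $J$.* While $A<0.65$, a bouncing step multiplies $A$ by at least $1.8$. As $A\ge B\ge e^{-\ell}$, the process enters $J$ within $C\ell$ steps with probability at least $1/2$.

*Leaving the fixed point.* By (7) and (8), a bouncing step gives
$$
A'-1=-\tfrac76(A-1)\mp\tfrac{13}6\sigma\sqrt\kappa B+O\big((A-1)^2+\sqrt\kappa|A-1|+\kappa B\big).
$$
Fix a small $\delta_0>0$, suppose $|A-1|\le\delta_0$, and put $\chi=|A-1|/(\sigma\sqrt\kappa B)$. If $\chi<100$, one of the two bouncing samples increases $\chi$ by at least $1$. So with probability at least $4^{-100}$ we reach $\chi\ge100$ within $100$ steps.

While $\chi\ge60$ and $|A-1|\le\delta_0$, a bouncing step multiplies both $\chi$ and $|A-1|$ by at least $1.05$. A probe step multiplies both by at least $1-o(1)$. Their logarithms thus dominate a random walk with equally likely steps $\log1.05$ and $-o(1)$. With probability at least $1/2$, this walk never drops $\log(5/3)$ below its start and gains $2\ell$ within $C\ell$ steps. On that event we reach a state with $A\in J$ and $|A-1|>\delta_0$.

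*Reaching $I$.* From such a state, a bounded number of consecutive bouncing steps leads to $I$. This proves the claim.

Now repeat the attempt until it succeeds. The number of attempts has a geometric tail, and the $k$-th attempt lasts at most $C\ell(1+o(1))^k$ steps. Hence $\mathbb ET^2\le C\ell^2$.

**Proof of (b).** Since the cycle is attracting, it has compact neighbourhoods $I\subset\operatorname{int}I'$, within distance $\varepsilon'$ of it, with $H(I')\subset\operatorname{int}I$. For small $\kappa$, a bouncing step sends $I'$ into $I$.

A run of probes fixes $a_0$ and does not increase $A+Q$, so it moves $A$ by at most the initial value of $B$. Hence there are constants $b_1,b_2>0$ such that a run starting in $I$ stays in $I'$ if either $B<b_1$ initially or its length is at most $n_\kappa=\lfloor b_2/\kappa\rfloor$. We take $b_2$ small enough that $n_\kappa$ probes at most halve $B$.

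Divide time into rounds, each starting with $A\in I$. A round is *exceptional* if it starts with $B\ge b_1$ and its first $n_\kappa$ steps are probes. It then continues until the next visit to $I$. Any other round ends after its first bouncing step and stays in $I'$ throughout.

Let $Z_k$ be the length of round $k$ if it is exceptional, and zero otherwise. By (a),
$$
\mathbb E[Z_k\mid\text{past}]\le\mathbb E[Z_k^2\mid\text{past}]\le C\,2^{-n_\kappa}\big(n_\kappa^2+\log^2(1/\kappa)\big)\le\varepsilon'/2.
$$
The count in (b) is at most $\sum_{k\le N}Z_k$. Put $N_0=\sup_{N\ge0}(\sum_{k\le N}Z_k-\varepsilon'N)$. The Hájek–Rényi–Chow inequality gives
$$
\mathbb P(N_0>x)\le\sum_{k\ge1}(x+\varepsilon'k/2)^{-2}\le\frac{2}{\varepsilon'x}.\qquad∎
$$

## B The Intermediate Variables

### B.1 Averaging over the bounce

Let $\psi(A)=\eta(A-1)/(1-\eta(A-1))$. A step changes $\log(a_j/a_0)$ by
$$
2\log\big(1-\psi(1+r_i)(X_{ij}-1)\big)\quad(i=1,2),\qquad2\log(1-\eta r_iX_{ij})\quad(i=3,4).
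$$
By (5) and (7), each of these equals $\Gamma(\kappa z_j)+O(\kappa^m)$. Here $\Gamma$ does not depend on $j$, and it is analytic and bounded on a disc whose radius does not depend on $\kappa$. Inverting the Vandermonde matrix of $z$ gives
$$
\Delta c_k=\kappa^k\,\Gamma^{(k)}(0)/k!+O(\kappa^m).
$$
In particular, $\Delta c_0=O(\sqrt\kappa)$ and $\Delta c_k=O(\kappa^k)$ for $k\ge1$.

Write $\mathbb E_t$ for expectation given the past. Use $\psi(1+r_{1,2})=\psi(A)\pm\sigma\sqrt\kappa B\psi'(A)+O(\kappa)$ and average over the four samples. This gives
$$
\begin{aligned}
\mathbb E_t\Delta c_0&=\kappa\Big[w\psi-\tfrac{\eta A}2\mu(1+\nu f)-\sigma^2\big(A\mu\psi'+\tfrac12\psi^2\big)\Big]+O(\kappa^{3/2}),\\
\mathbb E_t(\Delta c_0)^2&=2\kappa\sigma^2\psi^2+O(\kappa^{3/2}),\\
\mathbb E_t\Delta c_k&=\kappa^k\Big[\omega_k(A)-\tfrac{(\eta A)^k}{2k}\Phi_k\Big]+O(\kappa^{k+1/2})\qquad(1\le k<m),
\end{aligned}\tag{9}
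$$
where $\omega_k(A)$ is the coefficient of $s^k$ in $\log(1-\psi(A)W(s))$, and
$$
\Phi_k=(L^2\mu f)^k+\big(\nu\mu(1+\nu f)\big)^k.
$$

For a function $\chi$ of $A$, put $\overline\chi=(\chi(A_-)+\chi(A_+))/2$. Since $\psi(A_-)=-1/4$ and $\psi(A_+)=1/3$,
$$
\overline\psi=\tfrac1{24},\qquad\overline{\psi^2}=\tfrac{25}{288},\qquad\overline{\eta A}=\tfrac{25}{24}.
$$
Averaging the coefficients of $c_0,c_1$ in (9) in this way gives $\frac{25}{48}\kappa$ times the generator
$$
\mathcal G=-\big(\rho_0+\sigma^2b(\mu)\big)\partial_0-\rho_1\partial_1+\tfrac{\sigma^2}6\partial_0^2.
$$
Here $\partial_k=\partial/\partial c_k$, the function $b$ is affine with absolute coefficients, and
$$
\rho_0=\mu(1+\nu f)-\mu^*,\qquad\rho_1=L^2\mu f+\nu\rho_0.
$$
Note that $\mathcal G$ does not involve $w_2,\dots,w_{m-1}$.

**Lemma B.1.** *Each of the following holds almost surely.*

1. *If $Z_t$ is adapted, bounded below and has bounded increments, then $\langle\mathbb E_t\Delta Z\rangle\ge0$. Equality holds if $Z$ is bounded.*
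2. *If $\chi$ is continuous and $Z_t$ is adapted with $Z=O(1)$ and $\Delta Z=O(\sqrt\kappa)$, then $\langle\chi(A)Z\rangle=\overline\chi\langle Z\rangle+o(1)$.*
3. *Let $F(c)$ be independent of $\kappa$. Suppose $F$ and its derivatives of order at most two in $(c_0,c_1)$ are Lipschitz in $c$. If $F$ is bounded below, then $\langle\mathcal GF\rangle\ge-o(1)$. If $F$ is bounded, then $\langle\mathcal GF\rangle=o(1)$.*

*Proof.* Part 1 follows by telescoping and the strong law for martingales with bounded increments.

For part 2, Proposition 3.1 allows us to replace $\chi$ by any continuous function with the same values at $A_\pm$. It therefore suffices to treat $\chi(A)=H(A)-A$, which takes opposite nonzero values there. For this function, apply part 1 to $AZ$, using
$$
\mathbb E_t\Delta(AZ)=\tfrac12(H(A)-A)Z+O(\sqrt\kappa).
$$

For part 3, expand $\mathbb E_t\Delta F$ to second order in $(c_0,c_1)$. The remainder, including the effect of $c_2,\dots,c_{m-1}$, is $O(\kappa^{3/2})$. Insert (9) and apply parts 1 and 2. ∎

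### B.2 The variance function

Let $\tau=\operatorname{Var}_p(z)=\partial_1f$ and $M_k(q)=\sum_jq_jz_j^k$. Put $\Lambda(s)=\log\sum_jq_je^{sz_j}$. Since $p$ is an exponential tilt of $q$, we have $f=\Lambda'(s)$ and $\tau=\Lambda''(s)$ for some $s$. Moreover, $\Lambda'(0)=0$ and $\Lambda''(0)=M_2(q)\ge\min_jz_j^2$.

The implicit function theorem thus applies uniformly in $q$. It shows that $q$ is a Lipschitz function of $c$, that $\|p-q\|\le C|f|$, and that for each $K$,
$$
\tau=\sum_{l<K}\tau_l(q)f^l+O(|f|^K).\tag{10}
$$
The last two bounds are trivial when $f$ is bounded away from zero.

Since $\mathrm d/\mathrm df=(\Lambda'')^{-1}\,\mathrm d/\mathrm ds$, the coefficient $\tau_l$ equals $M_{l+2}/(l!\,M_2^l)$ plus a smooth function of $M_2,\dots,M_{l+1}$. Put $D_k=M_k(q)-M_k(q^*)$, so that $D_0=D_1=0$. Because $M_2(q^*)=1$,
$$
\tau_l(q)-\tau_l(q^*)=\frac{D_{l+2}}{l!}+O\Big(\sum_{k<l+2}|D_k|\Big).\tag{11}
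$$

### B.3 Proof of Proposition 3.2

Let $V(c)=\sum_{j\ge0}\pi_j^*\log(\pi_j^*/\pi_j)$. This function is nonnegative and coercive. Its Hessian is positive definite, its derivatives of each positive order are bounded, and
$$
\partial_kV=\sum_{j\ge1}z_j^k(\pi_j-\pi_j^*).
$$
For $2\le k<m$, define
$$
V_k(c_k,\dots,c_{m-1})=\min_{c_0,\dots,c_{k-1}}V,
$$
and let $\pi^{(k)}$ be the value of $\pi$ at the minimizer. The gradient of $V_k$ is that of $V$ at the minimizer, and its Hessian is a Schur complement of the Hessian of $V$. Both are therefore bounded. Note that $\pi^{(2)}=(\pi_0^*,\mu^*q)$.

Put $U=V-V_2\ge0$ and $\hat U=U/(1+U)$. As a function of $(c_0,c_1)$, $U$ is convex with gradient $(\mu-\mu^*,\mu f)$. Its Hessian at the minimum is $\operatorname{diag}(\mu^*(1-\mu^*),\mu^*M_2)$, so $U$ is uniformly strongly convex on a ball of fixed radius. Outside that ball, both $U$ and the norm of its gradient are bounded below. Consequently,
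$$
\hat U\asymp(\mu-\mu^*)^2+\mu^2f^2\asymp(\mu-\mu^*)^2+f^2.
$$
A direct computation gives
$$
\mathcal GU=-\rho_0^2-L^2\mu^2f^2+O(\sigma^2)\le-c_*\hat U+C\sigma^2.
$$
For $F=\int_0^U(s/(1+s))^{k-1}\,\mathrm ds$, it follows that $\mathcal GF\le-c_*\hat U^k+C_k\sigma^2\hat U^{k-1}$. Lemma B.1(3) and induction on $k$ yield
$$
\langle\hat U^k\rangle\le C_k\sigma^{2k}+o(1).
$$
This is the required bound for $\xi$.

Next,
$$
\mathcal Gf^{2k}=-2k\,\tau f^{2k-1}\big((L^2+\nu^2)\mu f+\nu(\mu-\mu^*)\big).
$$
Where $\hat U$ is below a small constant, $\tau$ and $\mu$ are bounded below, and we apply Young's inequality. Elsewhere, every bounded function is dominated by a multiple of any fixed power of $\hat U$. Thus
$$
\mathcal Gf^{2k}\le-c_*f^{2k}+C_k\nu^{2k}(\mu-\mu^*)^{2k}+C_k\hat U^{(m+1)k}.
$$
Averaging and using $\nu\sigma=\sigma^{m+1}$ gives $\langle f^{2k}\rangle\le C_k(\nu\sigma)^{2k}+o(1)$. ∎

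## C The Slow Variables

We first express the time average of $\Phi_k$ as a function of $q$. We then show that this function is monotone in suitable coordinates, and conclude using the entropies $V_k$.

### C.1 Eliminating the intermediate variables

Fix $K=2m^2$. Put $\theta_l=(\nu\sigma)^l\tau_l(q)$ for $0\le l<K$, and let $\theta^*$ be the value of $\theta$ at $q^*$. Then $\theta_0$ lies in a fixed compact subinterval of $(0,\infty)$, and $\theta_l=O(\sigma)$ for $l\ge1$.

On functions of $(\xi,\zeta)$, the generator is
$$
\mathcal G=-\mu(1-\mu)\big(\hat\rho_0+\sigma b(\mu)+\nu^2\sigma\zeta\hat\rho_1\big)\partial_\xi-\tau\hat\rho_1\partial_\zeta+\tfrac16\big(\mu(1-\mu)\partial_\xi\big)^2,
$$
where $\mu=\mu^*+\sigma\xi$, $\hat\rho_0=\xi+\nu^2\mu\zeta$ and $\hat\rho_1=L^2\mu\zeta+\hat\rho_0$.

Replace $\tau$ by $\sum_{l<K}\theta_l\zeta^l$, and write the resulting operator as $\mathcal G_0+\mathcal N$, with
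$$
\mathcal G_0=-\lambda\xi\partial_\xi-\theta_0(\xi+\gamma\zeta)\partial_\zeta+\tfrac{\lambda^2}6\partial_\xi^2,\qquad\lambda=\mu^*(1-\mu^*),\quad\gamma=L^2\mu^*.
$$
The coefficients of $\mathcal N$ are polynomials in $(\xi,\zeta,\sigma,\nu,\theta)$. They vanish when $\sigma=\nu=0$ and $\theta_l=0$ for all $l\ge1$.

The operator $\mathcal G_0$ is an Ornstein–Uhlenbeck generator. Its invariant Gaussian law is nondegenerate because $\xi$ drives $\zeta$. Write $E_0$ for expectation under that law.

On the monomials $\xi^i\zeta^j$, the operator $\mathcal G_0$ is triangular with eigenvalues $-i\lambda-j\gamma\theta_0$. So for each polynomial $\varphi$ there is a unique polynomial $S\varphi$ with
$$
\mathcal G_0S\varphi=E_0\varphi-\varphi,\qquad E_0S\varphi=0.
$$
Define
$$
\mathcal M(\varphi)=\sum_{i<K}E_0(\mathcal NS)^i\varphi,\qquad\Psi=\sum_{i<K}S(\mathcal NS)^i\varphi.
$$
Both depend smoothly on $(\sigma,\nu,\theta)$, regarded as independent variables. Telescoping gives
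$$
(\mathcal G_0+\mathcal N)\Psi=\mathcal M(\varphi)-\varphi+(\mathcal NS)^K\varphi.
$$

Take $\varphi=\Phi_k$ with $2\le k<m$. The last term is a polynomial of bounded degree with coefficients $O(\sigma^K)$. By (10), the error from replacing $\tau$ is also at most $C\sigma^K$ times a fixed polynomial in $|\xi|$ and $|\zeta|$.

Let $g_k=\partial_kV_k$. It is bounded, Lipschitz and independent of $(c_0,c_1)$. Apply Lemma B.1(3) to $g_k\Psi$, and bound the errors using Proposition 3.2. We obtain
$$
\langle g_k\Phi_k\rangle=\langle g_k\mathcal M(\Phi_k)\rangle+O(\sigma^K)+o(1).\tag{12}
$$

### C.2 The feedback is restoring

Put $G_k(\theta)=\mathcal M(\Phi_k)/(\gamma\nu\sigma)^k$, and define
$$
R_{kl}(\theta_0)=-E_0\big[\zeta^l(\xi+\gamma\zeta)\,\partial_\zeta S(\zeta^k)\big].
$$

**Lemma C.1.** *For $2\le k<m$ and $0\le l<K$, we have $\partial G_k/\partial\theta_l=R_{kl}(\theta_0)+O(\sigma)$ along the segment from $\theta^*$ to $\theta$.*

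*Proof.* By definition,
$$
G_k=\mathcal M\big((\mu/\mu^*)^k\zeta^k\big)+(\gamma\sigma)^{-k}\mathcal M\big((\mu+\nu^2\sigma\mu\zeta)^k\big).
$$
At $\nu=0$, the operators $\mathcal G_0$, $\mathcal N$ and $S$ preserve polynomials in $\xi$ alone. On these polynomials, neither they nor $E_0$ depend on $\theta$. The $\theta$-derivatives of the second term are therefore $O(\nu\sigma^{-k})=O(\sigma)$.

Up to $O(\sigma)$, the derivatives of the first term can be evaluated where $\mathcal N=0$. For $l\ge1$, only the term $E_0\mathcal NS(\zeta^k)$ contributes, and it gives $R_{kl}$. For $l=0$, differentiate the identity $E_0\mathcal G_0F=0$ in $\theta_0$ with $F$ fixed, and then take $F=S(\zeta^k)$. This gives $\partial_{\theta_0}E_0\zeta^k=R_{k0}$. ∎

**Lemma C.2.** *Uniformly for $\theta_0$ in a compact subset of $(0,\infty)$, every real vector $h=(h_2,\dots,h_{m-1})$ satisfies*
$$
\sum_{k,l=2}^{m-1}\frac{h_k}{k(k-1)}R_{k,l-2}(\theta_0)\,h_l\ge c_*\|h\|^2.\tag{13}
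$$

*Proof.* Let
$$
\varphi(\zeta)=\sum_k\frac{h_k\zeta^k}{k(k-1)},\qquad P=\varphi',\qquad\chi=\partial_\zeta S\varphi.
$$
The left side of (13) equals $-E_0[(\xi+\gamma\zeta)P'\chi]=\theta_0^{-1}E_0[\chi\,\mathcal G_0P]$.

Differentiating the equation for $S\varphi$ in $\zeta$ gives $P=(\gamma\theta_0-\mathcal G_0)\chi$. Since $P$ does not depend on $\xi$, we have $\mathcal G_0(P\chi)=\chi\mathcal G_0P+P\mathcal G_0\chi$, and this has mean zero. Therefore
$$
E_0[\chi\,\mathcal G_0P]=-E_0[P\,\mathcal G_0\chi]=\frac{\gamma\theta_0\lambda^2}6E_0(\partial_\xi\chi)^2+E_0(\mathcal G_0\chi)^2.
$$
If this vanishes, then $\mathcal G_0\chi=0$. In that case $\chi$ and $P$ are constant, so $h=0$. Compactness gives the uniform constant. ∎

**Lemma C.3.** *For $2\le k<m$,*
$$
g_k=\mu^*D_k+O\Big(\sum_{l<k}|D_l|\Big).\tag{14}
$$

*Proof.* Let $s_j=\pi^{(k)}_j-\pi^{(2)}_j$ for $j\ge1$. Both probability vectors have coordinate $0$ equal to $\pi_0^*$, and they share $c_k,\dots,c_{m-1}$. Hence $\operatorname{sign}s_j=\operatorname{sign}P(z_j)$ for some polynomial $P$ of degree less than $k$.

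Consider the closed cone of vectors $s$ such that $s_jP(z_j)\ge0$ for all $j$, and $s_j=0$ whenever $P(z_j)=0$. If such a vector has $\sum_js_jz_j^l=0$ for all $l<k$, then $\sum_js_jP(z_j)=0$, and so $s=0$. There are only finitely many such cones. Compactness therefore gives
$$
\|s\|\le C\sum_{l<k}\Big|\sum_js_jz_j^l\Big|.
$$
The optimality conditions for $\pi^{(k)}$ say that $\sum_js_jz_j^l=-\mu^*D_l$ for $l<k$. Finally, $g_k=\mu^*D_k+\sum_js_jz_j^k$. ∎

Now set
$$
h_k=\frac{(\nu\sigma)^{k-2}D_k}{(k-2)!},\qquad\hat g_k=\frac{(\nu\sigma)^{k-2}g_k}{\mu^*\,k!}\qquad(2\le k<m).
$$
By (11) and (14),
$$
\theta_{k-2}-\theta_{k-2}^*=h_k+O(\sigma\|h\|),\qquad\hat g_k=\frac{h_k}{k(k-1)}+O(\sigma\|h\|).
$$
Vandermonde inversion gives $\|q-q^*\|\le C\sum_{k<m}|D_k|$. It follows that $\theta_l-\theta_l^*=O(\sigma\|h\|)$ for $l\ge m-2$.

Integrate Lemma C.1 along the segment from $\theta^*$ to $\theta$ and apply (13). For small $\sigma$, in every state,
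$$
\sum_{k=2}^{m-1}\hat g_k\big(G_k(\theta)-G_k(\theta^*)\big)\ge\tfrac{c_*}2\|h\|^2.\tag{15}
$$

### C.3 Proof of Proposition 3.3

Choose $w_2,\dots,w_{m-1}$ successively so that
$$
\overline{\omega_k}=\frac{\overline{(\eta A)^k}}{2k}\,(\gamma\nu\sigma)^kG_k(\theta^*).\tag{16}
$$
This is possible because the left side equals $-w_k/24$ plus a polynomial in the earlier coefficients of $W$. The right side involves neither $w_2,\dots,w_{m-1}$ nor $\kappa$.

The function $V_k$ depends only on $c_k,\dots,c_{m-1}$, and its first two derivatives are bounded. Hence $\Delta V_k=g_k\Delta c_k+O(\kappa^{k+1})$. Since $V_k\ge0$, parts 1 and 2 of Lemma B.1, together with (9) and (16), give
$$
\big\langle g_k\big(\Phi_k-(\gamma\nu\sigma)^kG_k(\theta^*)\big)\big\rangle\le o(1).
$$
By (12), this implies
$$
\big\langle\hat g_k\big(G_k(\theta)-G_k(\theta^*)\big)\big\rangle\le C\sigma^K(\nu\sigma)^{-2}+o(1).
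$$
Sum over $k$ and use (15). Since $\|q-q^*\|\le C(\nu\sigma)^{-(m-3)}\|h\|$, we conclude that
$$
\langle\|q-q^*\|^2\rangle\le C\sigma^{K-(m+1)(2m-4)}+o(1)=C\sigma^{2m+4}+o(1).\qquad∎
$$

## D Small Unbalanced Initializations

We prove Theorem 2.1(iii). In this appendix, $C'$ denotes constants that may depend on everything except $\alpha$.

**Initial growth.** Let $T_1$ be the first time at which $A\ge1/100$. While $A,Q\le1/100$, a bouncing step multiplies each $a_j$ by a factor in $[4,5]$ and each $\tilde a_j$ by at most $1/50$. A probe step multiplies all weights by $1+O(\kappa)$. In both cases $\log\mu$ changes by $O(\sqrt\kappa)$.

With probability at least $1-\varepsilon/3$, for every $t\le T_1$ the first $t$ steps include at least $t/3-C'$ bouncing steps. On this event and for small $\alpha$, $Q$ stays below $1/100$ and $T_1$ is finite. At time $T_1$,
$$
A\le1,\qquad\log(Q/B)\le C'-T_1,\qquad\log(1/B)\le C'+O(\sqrt\kappa)\,T_1.
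$$
Moreover, $T_1$ has a deterministic lower bound that tends to infinity as $\alpha\to0$. So (6) holds at time $T_1$.

From then on, run the process with resets. It satisfies (4) almost surely by Section 3. It remains to show that a reset is unlikely.

**No reset.** Let $\Omega=(Q/B)\max(A,1/2)^2$ and $s=\eta(A-1)$, so that $|s|\le13/12$. In a bouncing step, $\max(A,1/2)$ is multiplied by at most $A'/A$. Hence $\Omega$ is multiplied by at most $(1-s^2)^2+O(\sqrt\kappa)$. In a probe step it is multiplied by $1+O(\kappa)$.

Thus $\log\Omega$ increases by at most $O(\sqrt\kappa)$ per step. It decreases by at least $1/50$ at each bouncing step taken within distance $1/10$ of $\{A_\pm\}$.

Apply Proposition 3.1 with $\varepsilon'=1/10$. By (a), the additional time $T$ needed to reach $I$ has conditional mean at most $C'+O(\sqrt\kappa)T_1$. Take $\kappa$ small, and then $\alpha$ small. Markov's inequality gives $T\le T_1$ with conditional probability at least $1-\varepsilon/3$.

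By (b), with conditional probability at least $1-\varepsilon/3$, the next $N$ steps contain at least $N/5-C'$ of the decreasing steps above, simultaneously for all $N$. On the intersection of the three events,
$$
\sup_{t\ge T_1}\log\Omega_t\le C'-T_1/2.
$$
For small $\alpha$, this gives $Q/B\le4\Omega<\kappa^m$ forever. No reset occurs, so the process is SGD itself. ∎

## E The SDE Model

We prove Proposition 2.2. Every interpolator satisfies $\sum_j\beta_j\langle X_j,y\rangle=\|y\|^2$. By (3), this forces $\|\beta\|_1\ge1$, with equality only at $\beta^*$.

For the SDE we follow the change of variables of Pillaud-Vivien et al. (2022). Treat $a$ and $\tilde a$ as $2d$ nonnegative weights $a_j$, attached to the columns of $X$ and of $-X$ respectively. Put $s=\min(1,2\eta\delta)$. Let $a^*_0=1-s$, and let all other $a_j^*$ be zero. Define $Z_0=0$ and
$$
\mathrm dZ=-\tfrac14\sum_jX_j(a_j-a_j^*)\,\mathrm dt+\sqrt{\eta\delta}\,\mathrm d\mathcal B_t.
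$$
Up to the explosion time, Itô's formula gives
$$
a_j(t)=a_j(0)\exp\big(2\langle X_j,Z_t\rangle-\lambda_jt\big),\qquad\lambda_j=\eta\delta\|X_j\|^2-\tfrac s2\langle X_j,y\rangle.
$$
By (3), $\lambda_j>0$ for every weight other than $a_0$. Also $\lambda_0\ge0$, with equality if $a_0^*>0$.

Since $a_0(0)>0$, each term $\langle X_j,Z\rangle(a_j-a_j^*)$ is bounded below, uniformly in $Z$ and $t$. Hence $\|Z_t\|^2-Ct$ is a local supermartingale for some constant $C$, and
$$
\mathbb P\Big(\sup_{t\le T}\|Z_t\|\ge R\Big)\le CT/R^2.
$$
This excludes explosion. Taking $T=2^k$ and $R=T^{3/4}$, the Borel–Cantelli lemma gives $Z_t=o(t)$ almost surely. Every weight other than $a_0$ therefore decays exponentially. ∎
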